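# The Noise Floor of Learned Locally Linear Models in Nonlinear Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pfrommer, Simchowitz, Westenbroek, Matni and Tu showed that a locally optimal trajectory of an unknown nonlinear system can be learned from polynomially many rollouts when only the measurements are noisy. They expected process noise to impose a floor on the attainable accuracy. We locate this floor. For strict-feedback systems with $m$ inputs and relative degree $r$, perturbed by Brownian noise of small intensity $\sigma$, it lies at

$$(\sigma\sqrt m)^{2r/(2r-1)}.$$

A constant factor below this accuracy, every learner needs a number of rollouts exponential in $m$. A constant factor above it, with a logarithm added to $m$, polynomially many rollouts suffice, provided the iterates stay bounded as in the original work. Learners with bounded feedback gains are stopped much earlier, at $\sigma\sqrt m$. As a consequence, no polynomial guarantee under the original assumptions can have a floor $\sigma^\beta$ with $\beta>1$.

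## 1 Introduction

Learning a nonlinear system globally takes a number of experiments exponential in its dimension. Trajectory optimizers such as iLQR (Li and Todorov, 2004) need only the Jacobians along the current trajectory. Pfrommer et al. (2023) made this advantage rigorous. By repeatedly learning locally linear models, their algorithm finds an approximate *Jacobian stationary point* (JSP), an input that is nearly optimal for the linearization around its own trajectory. The number of rollouts is polynomial in the dimension, the horizon and the inverse accuracy.

Their rollouts are deterministic, and noise enters only through the measurements. Process noise is different, because it pushes each rollout away from the points where the Jacobians are needed. Their Appendix B.4 anticipates an accuracy floor for their method that vanishes with the noise, but does not quantify it. We ask: *what is the best accuracy that any learner can reach under process noise before the curse of dimensionality returns?*

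Noise of intensity $\sigma$ in $m$ coordinates displaces a trajectory by about $s=\sigma\sqrt m$, which suggests a floor of order $s$. But the learner can spend control effort on concentrating the state just before taking a measurement. Suppose the input reaches some coordinates only after $r$ integrations. In the last $h$ units of time, a bounded input moves those coordinates by about $h^r$, while the noise moves them by $s\sqrt h$. The two are equal at the distance $s^{2r/(2r-1)}$. We prove that this distance is the floor.

**Contributions.** Call a policy $\epsilon$-accurate if it produces a feasible $\epsilon^2$-JSP of the noiseless system, and put $\rho_\star=(\sigma\sqrt m)^{2r/(2r-1)}$.

**1.** For $\epsilon\le c\rho_\star$, every learner needs at least $(c\rho_\star/\epsilon)^{m/4}$ rollouts. This holds with exact observations, arbitrary nonlinear feedback and arbitrarily fast sampling. The hard systems satisfy the assumptions of Pfrommer et al. with dimension-free constants.

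**2.** A learner whose experiments use bounded affine gains, as theirs does, needs $e^m$ rollouts already at accuracy $c\sigma\sqrt m$.

**3.** The first bound is sharp. For unknown strict-feedback systems, scheduled affine gains reach accuracy $O(\sqrt T\rho_\star)$ over horizon $T$, with a logarithm added to $m$. The number of rollouts is polynomial, of a degree independent of $m$ and $r$.

The floor thus scales as $\sigma^2$ for fully actuated systems, as $\sigma^{4/3}$ at relative degree two, and as $\sigma^{6/5}$ at relative degree three.

**Proof Techniques.** The lower bound hides a small bump late on the optimal trajectory, in a tube that noisy rollouts almost never enter. The bump changes the optimal input *before* the tube is reached, so a feedback policy cannot adapt to it at deployment.

The upper bound *focuses* the state at a deadline by releasing its blocks from feedback one at a time, deepest first. It then uses the process noise itself as an instrumental variable, which recovers the Jacobian without losing a factor of the dimension.

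### 1.1 Related Work

The closest work is Pfrommer et al. (2023). We take from it the JSP criterion, the feedback oracle, and the idea of taking gradient steps through a stabilized linearization. We know of no earlier quantitative bound, upper or lower, on the floor it anticipates.

Guarantees for active nonlinear identification under process noise typically assume known features (Mania et al., 2020; Wagenmaker et al., 2023). Brogat-Motte et al. (2024) learn controlled diffusions nonparametrically, from passively collected data and at dimension-dependent rates.

Existing lower bounds have other causes. Those of Tsiamis and Pappas (2021) come from a growing controllability index, whereas ours hold at every fixed index. That of Mhammedi et al. (2020) comes from unobserved noise in the covariates, whereas our learner sees the state. Query lower bounds for stationary points (Carmon et al., 2020; Ou and Paudice, 2026) are polynomial in the inverse accuracy.

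Several of our tools are classical. Concentrating a diffusion with bounded drift was studied by Beneš (1976) and by Baños and Krühner (2014), and the scale $\sigma^2$ for $r=1$ is familiar from that problem. The dependence of fast steering on the number of integrations goes back to Seidman (1988). We use high-gain rescaling (Khalil, 2002), and gains scheduled toward a deadline also appear in prescribed-time control (Song et al., 2017). On the statistical side we use two-point testing with a bump (Tsybakov, 2009), instrumental variables (Söderström and Stoica, 1983) and Gaussian integration by parts (Stein, 1981).

## 2 Setting

The system is $\dot x=f(x,u)$, with known initial state $\xi$ and integer horizon $T\ge1$. We write $z=(x,u)$. The dynamics $f$ are unknown, and the costs in

$$J(u)=V(x(T))+\int_0^T Q(x(t),u(t),t)\,dt$$

are known. Fix $R\ge1$, and call $z$ *feasible* if $\|x\|\vee\|u\|\le R$.

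**Discretization and Feedback Policies.** A policy has a step $\tau>0$ and sampling times $t_k=k\tau$. On $[t_k,t_{k+1})$ it holds an input $u_k$ that is a measurable function of the state path up to $t_k$. It is *affine* if $u_k=v_k+K_kx(t_k)$, and its *gain* is then $\max_k\|K_k\|$. The *nominal trajectory* $(x^\pi,u^\pi)$ of a policy $\pi$ is the one it produces on the noiseless system.

**Optimization Criteria.** Let $u$ be a bounded input with trajectory $x$. For a bounded perturbation $v$, let $\delta x$ solve

$$\tfrac{d}{dt}\delta x=\partial_xf(x,u)\,\delta x+\partial_uf(x,u)\,v,\qquad \delta x(0)=0.$$

Let $J^{\rm jac}(u+v;u)$ be the cost of the pair $(x+\delta x,u+v)$.

**Definition 2.1.** The input $u$ is an $\epsilon'$-JSP if $J(u)\le\inf_vJ^{\rm jac}(u+v;u)+\epsilon'$. A policy $\pi$ is *$\epsilon$-accurate* if its nominal trajectory is feasible and $u^\pi$ is an $\epsilon^2$-JSP.

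The square puts $\epsilon$ on the scale of a gradient norm, as in Proposition 4.1 of Pfrommer et al.

**Oracle Model.**

**Oracle 2.1.** Given a policy, the oracle runs it on

$$dx=f(x,u)\,dt+\sigma\,dW,\qquad x(0)=\xi,$$

with a fresh standard Brownian motion $W$. It returns the measurements $\tilde x_k=x(t_k)+n_k$, where the $n_k\sim\mathcal N(0,\sigma_{\rm orac}^2I)$ are independent.

As in Pfrommer et al., feedback acts on the exact state. A *learner* knows everything except $f$. It makes $M$ adaptive, possibly randomized queries and then returns a policy. In our lower bounds it also sees the whole state and input paths, without measurement noise.

**Notation.** We use $\|\cdot\|$ for Euclidean and operator norms. The letters $c,C$ and the symbol $O(\cdot)$ denote constants depending only on $R$ and on the parameters $r,\Gamma$ introduced below. They never depend on $m$, $T$, $\sigma$ or the failure probability. A *dyadic* number is an integer power of two.

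## 3 Algorithm

The algorithm is designed for the following class.

**Assumption 3.1 (Strict feedback of degree $r$).** The state consists of blocks $x^{(1)},\dots,x^{(r)}\in\mathbb R^m$, and $x^{(0)}:=u\in\mathbb R^m$. Block $f^{(i)}$ of the dynamics depends only on $x^{(i-1)},\dots,x^{(r)}$. On the feasible set, $G_i:=\partial f^{(i)}/\partial x^{(i-1)}$ is invertible and $\|G_i^{-1}\|\le\Gamma$.

For a failure probability $\delta\in(0,1)$, put

$$\iota=m+\log\frac{T}{\sigma\delta},\qquad \rho=(\sigma\sqrt\iota)^{2r/(2r-1)}.$$

Let $H$, $t_\circ$ and $\tau$ be the largest dyadic numbers not exceeding $\rho^{1/r}$, $\rho^2$ and $\rho^6$, respectively. Put

$$N=\lceil\rho^{-26}\rceil,\quad k_\circ=t_\circ/\tau,\quad k_T=T/\tau,\quad H_k=H\wedge t_k,\quad \sigma_k=\sigma\sqrt{H_k}.$$

The constants $\Theta,\lambda,\bar h,\eta,C_\star$ used below are fixed in the appendix.

A *model* consists of reference points $\hat z_k=(\hat x_k,\hat u_k)$, with estimates $\hat f_k$ of $f(\hat z_k)$ and $\hat D_k=[\hat A_k,\hat B_k]$ of $\nabla f(\hat z_k)$. Let $\hat G_{i,k}$ be the block of $\hat D_k$ that estimates $G_i$. For $q\le r$ and $h>0$, define the gain

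$$\mathsf K_k^{q,h}e=-\sum_{i=1}^q\binom qi h^{-i}\big(\hat G_{i,k}\cdots\hat G_{1,k}\big)^{-1}e^{(i)}.\tag{3.1}$$

It regulates blocks $1,\dots,q$ on the time scale $h$ and ignores the others. A *$(q,h)$-window* is an interval of length $\Theta h$ on which this gain is used.

Let $h_q$ be the smallest dyadic number with $h_q^q\ge\lambda\rho$. For small $\rho$ we have $h_1\le\dots\le h_r$. The *focusing schedule* for the deadline $t_k$ has the following consecutive pieces, ending at $t_k$.

1. *Stage $r$:* as many $(r,h_r)$-windows as fit after time $t_\circ$.
2. *Stages $q=r-1,\dots,1$:* one $(q,h)$-window for each $h=h_{q+1},h_{q+1}/2,\dots,h_q$.
3. *Final coast:* zero gain for time $H$.

The gain is zero before these pieces. If pieces 2 and 3 do not fit after $t_\circ$, it is zero throughout.

**Algorithm 1 (Trajectory Optimization).**

1. Run ForwardPass with a given initial open-loop input as its rule.
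2. Put $K_k=\mathsf K_k^{r,\bar h}$ and $p_{k_T}=\nabla V(\hat x_{k_T})$. For $k=k_T-1,\dots,k_\circ$, with cost derivatives taken at $(\hat z_k,t_k)$, put
$$g_k=Q_u+\hat B_k^\top p_{k+1},\qquad p_k=p_{k+1}+\tau\big(Q_x+\hat A_k^\top p_{k+1}+K_k^\top g_k\big).\tag{3.2}$$
3. If $\|g\|_\tau^2:=\tau\sum_k\|g_k\|^2\le C_\star T\rho^2$, return the policy $u_k=\hat u_k+K_k(x(t_k)-\hat x_k)$, with $u_k=0$ for $k<k_\circ$.
4. Otherwise, compute a new model by ForwardPass with the rule $(k,x)\mapsto\hat u_k-\eta g_k+K_k(x-\hat x_k)$, and go to line 2.

**Algorithm 2 (ForwardPass).** Put $\hat x_k=\xi$ for $k\le k_\circ$ and $\hat u_k=0$ for $k<k_\circ$. For $k=k_\circ,\dots,k_T-1$:

1. Put $\hat u_k=\mathrm{rule}(k,\hat x_k)$.
2. Put $(\hat f_k,\hat D_k)=\mathrm{EstModel}(k)$ and $\hat x_{k+1}=\hat x_k+\tau\hat f_k$.

**Algorithm 3 (EstModel$(k)$).**

1. Collect $N$ rollouts. Before $t_k$, each applies the reference input plus the scheduled gain times the sampled tracking error. At $t_k$ it applies $\hat u_k+\omega$, with a fresh $\omega\sim\mathcal N(0,\sigma_k^2I)$. Later inputs are zero.
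2. With $t_j=t_k-H_k$, form for each rollout
$$Y=\frac{\tilde x_{k+1}-\tilde x_k}{\tau},\qquad Z=(\tilde x_k-\hat x_k,\ \omega),\qquad X=(\tilde x_{k-1}-\tilde x_j,\ \omega).$$
3. Using sample means and sample covariances, return
$$\hat D_k=\operatorname{Cov}(Y,X)\operatorname{Cov}(Z,X)^{-1},\qquad \hat f_k=\bar Y-\hat D_k\bar Z.$$

Each experiment uses only the part of the current model that precedes its deadline.

## 4 Analysis

We use the regularity assumptions of Pfrommer et al., with their constants merged into one number $\Gamma\ge1\vee\sigma_{\rm orac}$. We add a global Lipschitz condition so that noisy rollouts are well defined.

**Assumption 4.1 (Dynamics regularity).** The map $f$ is $C^2$ and globally Lipschitz. On the feasible set, $f$ and its first two derivatives have norm at most $\Gamma$.

**Assumption 4.2 (Cost regularity).** The functions $V$ and $z\mapsto Q(z,t)-\|z\|^2/(2\Gamma)$ are convex and $C^2$. On the feasible set, $V$ and $Q$ take values in $[0,\Gamma]$, their first two derivatives in $z$ have norm at most $\Gamma$, and $\nabla_zQ$ is $\Gamma$-Lipschitz in $t$.

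Pfrommer et al. also assume *stabilizability* and *controllability*. Along every feasible trajectory, the linearization must have a bounded LQR cost-to-go, and a Gramian bounded below on all windows of a fixed length. Along the initial policy, the cost-to-go must be bounded with zero control. Our hard instances have these properties too.

**Theorem 1 (Lower bound).** *For each $r\ge1$ there are $c,\Gamma>0$, depending only on $r$, with the following property. Let $T=3$, $R=8$ and $m\ge2$. Let $0<s_\star:=\sigma\sqrt m\le1$, $\rho_\star=s_\star^{2r/(2r-1)}$ and $0<\epsilon\le cs_\star$.*

*There are costs and two systems $f_0,f_1$ that satisfy Assumptions 3.1, 4.1 and 4.2, and are stabilizable and controllable with constants depending only on $r$. If a learner makes $M$ queries and, on each of the two systems, returns an $\epsilon$-accurate policy with probability at least $3/4$, then:*

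*(a) If $\epsilon\le c\rho_\star$, then $M\ge(c\rho_\star/\epsilon)^{m/4}$.*

*(b) If all queries are affine with gain at most $\Lambda$, where $\Lambda\ge1$, and $\epsilon\le cs_\star/\sqrt\Lambda$, then $M\ge e^m$.*

The guarantee of Pfrommer et al. requires the iterates to stay bounded (their Condition 4.1). Our upper bound carries the same proviso.

**Condition 4.1.** Every $\hat x_k$ and $\hat u_k$ computed by Algorithm 1 has norm at most $R/2$.

The algorithm can check this condition, and halts if it is violated.

**Theorem 2 (Upper bound).** *Let Assumptions 3.1, 4.1 and 4.2 hold, and let $0<\sigma\le c\iota^{-r}$. With probability at least $1-\delta$:*

*(a) Algorithm 1 halts after at most $CT\rho^{-34}$ affine queries, each with step $\tau\ge\rho^6/2$ and gain at most $C/\rho$.*

*(b) If Condition 4.1 holds, it returns a $C\sqrt T\rho$-accurate affine policy with gain at most $C$.*

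For $T=3$, $\delta=1/4$ and $e^{-m}\le\sigma\le cm^{-r}$, the quantities $\rho$ and $\rho_\star$ agree up to a constant. At $\sigma=m^{-2r}$, for example, a constant-factor change in accuracy takes the number of rollouts from polynomial in $m$ to at least $e^m$.

Since $2r/(2r-1)\to1$, Theorem 1 also limits every extension of the original theorem to process noise.

**Corollary 4.1.** *Fix $\beta>1$ and $D>0$. No learner returns an $O(\sigma^\beta)$-accurate policy with probability $3/4$ from $O(\sigma^{-D})$ queries on all problems satisfying the assumptions of Pfrommer et al. Here the implied constants may depend arbitrarily on the dimensions, the horizon and the constants in those assumptions.*

*Proof.* Choose $r$ with $\beta':=\beta-2r/(2r-1)>0$, and then $m$ with $\beta'm/4>D$. As $\sigma\to0$, Theorem 1(a) requires a number of queries of order at least $\sigma^{-\beta'm/4}$. ∎

For learning the locally linear model itself, the same threshold holds without Condition 4.1.

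**Corollary 4.2.** *Let $T=3$, and consider systems satisfying Assumptions 3.1 and 4.1 whose zero-input trajectory has $\|x(t)\|\le0.4R$. The task is to estimate $t\mapsto\nabla f(x(t),0)$, with error measured in operator norm and in $L_2[0,T]$.*

*If $\sigma\le c\iota^{-r}$, then $CT\rho^{-32}$ queries give error $C\rho$ with probability $1-\delta$. In the setting of Theorem 1, error $\epsilon$ with probability $3/4$ requires the numbers of queries stated in its parts (a) and (b).*

### 4.1 Analysis Overview

**The hard pair.** The system $f_0$ consists of $m$ chains of $r$ integrators behind a saturating actuator. One coordinate $\theta$ of the deepest block drifts at unit speed and acts as a clock. The other $m-1$ coordinates of that block form a vector $y$. The system $f_1$ adds a bump supported where $\theta\ge2$ and $\|y\|=O(\epsilon)$.

**Proposition 4.1.** *No policy is $\epsilon$-accurate for both $f_0$ and $f_1$.*

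**Proposition 4.2.** *Any procedure that identifies each of $f_0,f_1$ with probability at least $3/4$ from $M$ queries obeys bounds (a) and (b) of Theorem 1.*

Theorem 1 follows. A successful learner yields such a procedure, by checking whether its output is $\epsilon$-accurate for $f_0$.

**Focusing and estimation.** Call a model *valid up to $k$* if its reference points through index $k$ obey Condition 4.1 and

$$\|\hat f_j-f(\hat z_j)\|\le\rho,\qquad\|\hat D_j-\nabla f(\hat z_j)\|\le\sqrt\rho\qquad(k_\circ\le j<k).$$

Let $\hat x(t)$ interpolate the $\hat x_j$ linearly, and let $\hat u(t)$ hold the $\hat u_j$. Put $s=\sigma\sqrt\iota$ and $\rho_k=s\sqrt{H_k}$. With high probability, the noise in a rollout satisfies

$$\sigma\|W_t-W_{t'}\|\le Cs\sqrt{|t-t'|\vee\tau}\qquad\text{for all }t,t'\in[0,T].\tag{4.1}$$

**Proposition 4.3.** *Suppose the model is valid up to $k$. Every rollout of EstModel$(k)$ satisfying (4.1) has $\|x(t)-\hat x(t)\|\le C\rho_k$ on $[t_k-H_k,t_k]$.*

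**Proposition 4.4.** *Suppose the model is valid up to $k$. With conditional probability at least $1-\exp(-20\iota)$,*

$$\|\hat f_k-f(\hat z_k)\|\le C\rho^2,\qquad\|\hat D_k-\nabla f(\hat z_k)\|\le C\rho.$$

**Concluding the proof.** For small $\rho$, these estimates are better than validity requires. Validity therefore propagates along a forward pass, and the constants do not accumulate. A descent argument and a costate certificate then give Theorem 2.

## 5 Discussion and Extensions

The criterion throughout is the JSP of the noiseless system. Optimizing the expected cost under noise is a different problem, which our lower bound does not address.

The lower bound needs bounded actuation. We impose it by saturating the input outside the feasible set. The proof is unchanged for the unsaturated system if experiments must keep $\|u\|\le R$.

The upper bound covers strict-feedback systems with known isotropic noise, rather than the whole class of Pfrommer et al. We have not optimized the exponent $34$, and we have not shown that the factor $\sqrt T$ is necessary.

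# Appendix

**Organization of the Appendix.** Appendix A builds the hard pair and proves Propositions 4.1 and 4.2. Appendix B analyzes the gains and proves Proposition 4.3. Appendix C proves Proposition 4.4. Appendix D proves Theorem 2 and Corollary 4.2.

## A Lower Bound Proofs

Here constants depend only on $r$. The norm $\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ are those of $L_2[0,3]$.

### A.1 The Construction

Let $(A,B)$ be the integrator chain, $(Ax+Bu)^{(i)}=x^{(i-1)}$. Let $\mathcal L$ map an input to the trajectory of this chain started at zero. Write $x^{(r)}=(\theta,y)\in\mathbb R\times\mathbb R^{m-1}$, and let $e_\theta,e_y$ be the unit vectors of the coordinates $\theta$ and $y_1$. Note that $Ae_\theta=0$. Let $S$ be a smooth, 1-Lipschitz radial map with $S(u)=u$ for $\|u\|\le R$ and $\|S\|\le2R$ everywhere.

**The time profile.** Let $\varphi_0$ solve $\sum_{j=0}^r(-1)^j\partial_t^{2j}\varphi_0=0$, with $\partial_t^r\varphi_0(0)=1$ and all other initial data zero. Multiply it by a smooth cutoff equal to $1$ for $t\le2$ and to $0$ for $t\ge5/2$, and call the product $\varphi$. Then

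$$\chi:=-\sum_{j=0}^r(-1)^j\partial_t^{2j}\varphi$$

is smooth and supported in $[2,5/2]$.

Let $u_\chi$ be the input that applies $\partial_t^r\varphi$ to the chain ending in $y_1$, and zero to the other chains. Its $L_2[0,1]$ norm is a positive constant. We claim that

$$(I+\mathcal L^*\mathcal L)u_\chi=-\mathcal L^*(\chi e_y).\tag{A.1}$$

To see this, take any input $v$ and let $\zeta$ be the $y_1$ coordinate of $\mathcal Lv$. Then

$$\langle u_\chi,v\rangle+\langle\mathcal Lu_\chi,\mathcal Lv\rangle=\sum_{j=0}^r\int_0^3\partial_t^j\varphi\;\partial_t^j\zeta\,dt=-\int_0^3\chi\zeta\,dt.$$

Integration by parts leaves no boundary terms, because $\varphi$ vanishes near $3$ and $\partial_t^j\zeta(0)=0$ for $j<r$.

**The systems.** Let $\psi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\gamma=C_0\epsilon$ and

$$b(x)=\kappa\gamma\,\chi(\theta)\,y_1\,\psi(\|y\|/\gamma).$$

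We will choose $\kappa$ small, then $C_0$ large, and finally the constant $c$ of Theorem 1 small. In particular $\gamma\le s_\star\le1$. Uniformly in $m$,

$$|b|\le C\kappa\gamma^2,\qquad\|\nabla b\|\le C\kappa\gamma,\qquad\|\nabla^2b\|\le C\kappa.\tag{A.2}$$

Take $\xi=0$ and

$$f_0=Ax+BS(u)+e_\theta,\qquad f_1=f_0+b(x)e_\theta,$$

$$V=e_\theta^\top x+R,\qquad Q=\tfrac12\|x-te_\theta\|^2+\tfrac12\|u\|^2-e_\theta^\top(Ax+Bu)+R.$$

The bump depends only on the deepest block, so $G_i=I$ on the feasible set. Assumptions 3.1, 4.1 and 4.2 follow from this and (A.2).

Along any feasible trajectory the Jacobians are $(A+O(\gamma),B)$. Every unit-window Gramian is therefore within $O(\gamma)$ of that of the chain, which is at least $cI$. Since $T=3$, zero control has bounded cost-to-go. The initial policy $u\equiv0$ has trajectory $te_\theta$ on both systems, of norm less than $R/2$.

### A.2 Proof of Proposition 4.1

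Let $(x,u)$ be a feasible $\epsilon^2$-JSP of $f_1$, and put $\tilde x=x-te_\theta$. For a perturbation $v$ with linearized response $\delta x$, the identity $Ae_\theta=0$ and (A.2) give, uniformly in time,

$$\tilde x=\mathcal Lu+O(\gamma^2),\qquad\delta x=\mathcal Lv+O(\gamma\|v\|_2).\tag{A.3}$$

The linear terms of the costs combine as

$$e_\theta^\top\delta x(3)-\int_0^3e_\theta^\top(A\,\delta x+Bv)\,dt=\langle\nabla b(x),\delta x\rangle.$$

Hence

$$J^{\rm jac}(u+v;u)-J(u)=\langle u,v\rangle+\langle\tilde x+\nabla b(x),\delta x\rangle+\tfrac12\|v\|_2^2+\tfrac12\|\delta x\|_2^2.$$

This is at least $-\epsilon^2$ for every $v$, and its quadratic part is at most $C\|v\|_2^2$. Rescaling $v$ shows that its linear part is at most $C\epsilon\|v\|_2$ in absolute value. By (A.3),

$$\big\|(I+\mathcal L^*\mathcal L)u+\mathcal L^*\nabla b(x)\big\|_2\le C(\epsilon+\gamma\|u\|_2+\gamma^2).\tag{A.4}$$

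The inverse of $I+\mathcal L^*\mathcal L$ has norm at most one. So $\|u\|_2$, and with it $\sup_t\|\tilde x(t)\|$, is at most $C(\epsilon+\kappa\gamma+\gamma^2)$. Our choice of constants makes this at most $\gamma$.

The trajectory therefore stays where $\psi=1$, and $|\theta(t)-t|\le\gamma$. It follows that $\nabla b(x(t))=\kappa\gamma\chi(t)e_y+O(\gamma^2)$. Substituting in (A.4) and using (A.1) gives

$$\|u-\kappa\gamma u_\chi\|_2\le C(\epsilon+\gamma^2).\tag{A.5}$$

The same computation with $b=0$ shows that every feasible $\epsilon^2$-JSP of $f_0$ has $\|u\|_2\le C\epsilon$.

Suppose a policy is $\epsilon$-accurate for both systems. On $f_0$ it has $\theta(t)\le1+C\epsilon<2$ for $t\le1$. The two systems agree on $\{\theta\le2\}$ and the policy is causal, so it produces the same input on both during $[0,1]$. Thus

$$\kappa\gamma\|u_\chi\|_{L_2[0,1]}\le C(\epsilon+\gamma^2).$$

This is false when $C_0=\gamma/\epsilon$ is large and $\epsilon$ is small. ∎

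### A.3 Proof of Proposition 4.2

Let $P_0,P_1$ be the laws of all the data under the two systems. Let $p$ bound, over all allowed queries and all times $t$, the probability under $f_0$ that $\theta(t)\ge2$ and $\|y(t)\|\le2\gamma$.

By Girsanov's theorem, one rollout contributes $(2\sigma^2)^{-1}\mathbb E_0\int_0^3b(x(t))^2dt$ to the relative entropy. The chain rule and $\gamma^4/\sigma^2\le m$ give $\mathrm{KL}(P_0\|P_1)\le CMmp$. The procedure forces total variation at least $1/2$, so Pinsker's inequality yields

$$M\ge c/(mp).\tag{A.6}$$

We bound $p$ using a time scale $h\le1/(1+2R)$, chosen differently in the two parts.

**Early times.** For $t\le h$, the clock satisfies $\theta(t)\le(1+2R)h+\nu$, where $\nu$ is a centered Gaussian of variance at most $C\sigma^2h$. By its moment of order $2rm$,

$$P_0(\theta(t)\ge2)\le(Cs_\star^2h)^{rm}\le(Ch^r)^m.\tag{A.7}$$

**Gaussian small balls.** The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Let $\Xi$ be an isotropic Gaussian in $\mathbb R^{m-1}$, with variance at least $\sigma^2h$ per coordinate. Bounding its density by its maximum shows that it lies in any given ball of radius $\varrho$ with probability at most

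$$\big(C\varrho/(s_\star\sqrt h)\big)^{m-1}.\tag{A.8}$$

**Part (a).** Take $h=\gamma^{1/r}$ and $t\ge h$. Variation of constants gives

$$y(t)=\bar y+\int_{t-h}^t\frac{(t-t')^{r-1}}{(r-1)!}\,S_y(u(t'))\,dt'+\Xi.$$

Here $\bar y$ is determined at time $t-h$, and $S_y$ denotes the last $m-1$ coordinates of $S$. The noise term $\Xi$ is independent of everything up to time $t-h$ and is of the kind covered by (A.8).

Whatever the policy does, the integral has norm at most $2Rh^r=2R\gamma$. So $\|y(t)\|\le2\gamma$ forces $\|\Xi+\bar y\|\le C\gamma$. Together with (A.7), this gives

$$p\le\big(C\gamma^{1-1/(2r)}/s_\star\big)^{m-1}=\big(C(\gamma/\rho_\star)^{1-1/(2r)}\big)^{m-1}.$$

For $\epsilon\le c\rho_\star$ the right side is at most $(C\epsilon/\rho_\star)^{m/4}$. Insert this in (A.6) and absorb the factor $c/m$ into the base.

**Part (b).** Take $h=c_0/\Lambda$, with $c_0$ small, and $t\ge h$. Let $\bar x$ continue the rollout from time $t-h$ under the same policy, with the noise switched off. Put

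$$\Omega=\sup_{t-h\le t'\le t}\|W_{t'}-W_{t-h}\|.$$

The two drifts differ by at most $2\Lambda\sup\|x-\bar x\|$. Hence $\sup\|x-\bar x\|\le2\sigma\Omega$, and

$$\|x(t)-\bar x(t)-\sigma(W_t-W_{t-h})\|\le4c_0\sigma\Omega.$$

For any constant $L$, we have $\Omega\le C_L\sqrt{mh}$ except with probability $e^{-Lm}$. If $\gamma\le c_0s_\star\sqrt h$, then (A.7) and (A.8) give

$$p\le e^{-Lm}+(C_L'c_0)^{m-1}.$$

Choose $L$ large and then $c_0$ small, so that (A.6) is at least $e^m$. The requirement on $\gamma$ holds when $\epsilon\le cs_\star/\sqrt\Lambda$. ∎

## B Stabilization Proofs

The hypothesis $\sigma\le c\iota^{-r}$ makes $\iota H$ and $\rho$ smaller than any prescribed constant. The definitions then give

$$\sigma^2\le\rho\le s,\quad s\rho^{1/(2r)}=\rho,\quad \rho_k\le\rho,\quad\iota\le1/\rho,\quad H_k\ge\rho^2/2,\quad\sigma_k^2\ge\rho^5/2.\tag{B.1}$$

Let $\hat G_i(t)$ hold the values $\hat G_{i,k}$. In a valid model, $\|\hat G_i^{\pm1}\|\le2\Gamma$. For $i\ge2$, the block $G_i$ depends only on the state, and $\hat x$ is Lipschitz. Therefore

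$$\|\hat G_i(t)-\hat G_i(t')\|\le C(|t-t'|+\sqrt\rho)\qquad(i\ge2).\tag{B.2}$$

### B.1 One Window

Define the weighted norm $\|e\|_{q,h}=\max_{1\le i\le q}h^{-i}\|e^{(i)}\|$.

**Lemma B.1.** *There are a dyadic $\Theta\ge1$ and constants $C_1\ge1$, $c_1>0$ with the following property. Let $q\le r$, $h\le c_1$, $\tau\le c_1h$ and $a>0$. Consider a closed interval of length at most $\Theta h$ that starts at a sampling time $t_*$. Suppose that on it $e$ is continuous and*

$$e^{(i)}(t)=e^{(i)}(t_*)+\int_{t_*}^t\sum_{j=i-1}^qA_{ij}(t')e^{(j)}(t')\,dt'+w^{(i)}(t),\qquad1\le i\le q,$$

*where $e^{(0)}=\mathsf K_k^{q,h}e(t_k)$ on $[t_k,t_{k+1})$. Suppose also that:*

*(i) $\|A_{ij}\|\le\Gamma$, $\|\hat G_i^{\pm1}\|\le2\Gamma$ and $\|A_{i,i-1}-\hat G_i\|\le c_1$;*

*(ii) $\|\hat G_i(t)-\hat G_i(t_*)\|\le c_1$ for $i\ge2$;*

*(iii) $\|e(t_*)\|_{q,h}\le a$ and $\|w(t)\|_{q,h}\le c_1a$.*

*Then $\|e(t)\|_{q,h}\le C_1a$ throughout. If the interval has length $\Theta h$, then $\|e\|_{q,h}\le2^{-r}a$ at its end.*

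*Proof.* Put $P_1=I$ and $P_i=\hat G_i(t_*)\cdots\hat G_2(t_*)$. Rescale by

$$\zeta^{(i)}(\vartheta)=h^{-i}P_i^{-1}e^{(i)}(t_*+h\vartheta).$$

Then $\|\zeta\|$ is within constant factors of $\|e\|_{q,h}$. Let $\bar\zeta$ be its supremum on the interval.

In the rescaled equation, each term with $j\ge i$ is $O(h\bar\zeta)$. For $i\ge2$, the term with $j=i-1$ equals $\zeta^{(i-1)}+O(c_1\bar\zeta)$. For $i=1$, by (3.1), it equals $-\sum_l\binom ql\zeta^{(l)}+O(c_1\bar\zeta)$, with $\zeta$ evaluated at the last sampling time. Within one sampling interval, $\zeta$ changes by $O(c_1(\bar\zeta+a))$. Altogether,

$$\zeta(\vartheta)=\zeta(0)+\int_0^\vartheta F\zeta\,d\vartheta'+\nu(\vartheta),\qquad\|\nu\|\le Cc_1\Theta(\bar\zeta+a).$$

Here $F=F_0\otimes I_m$, where $F_0$ is a $q\times q$ companion matrix with all eigenvalues equal to $-1$. Hence $\|\exp(\vartheta F)\|\le C\exp(-\vartheta/2)$. The solution is

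$$\zeta(\vartheta)=\exp(\vartheta F)\zeta(0)+\nu(\vartheta)+\int_0^\vartheta F\exp((\vartheta-\vartheta')F)\,\nu(\vartheta')\,d\vartheta',$$

so $\|\zeta(\vartheta)\|\le C\exp(-\vartheta/2)\,a+Cc_1\Theta(\bar\zeta+a)$. Choosing $\Theta$ large and then $c_1$ small gives both conclusions. ∎

### B.2 Proof of Proposition 4.3

We choose a small constant $a\le1$, then a large constant $\lambda$, and finally take $\rho$ small. Until the last paragraph, $C$ depends on neither $a$ nor $\lambda$.

**The error equation.** Put $e=x-\hat x$ and $e^{(0)}=u-\hat u$. While the rollout is feasible,

$$e(t)=\int_0^t\bar D(t')\,(z-\hat z)\,dt'+\nu(t),\qquad\nu(t):=\sigma W_t+\xi+\int_0^tf(\hat z)\,dt'-\hat x(t).$$

Here $\bar D$ is the average of $\nabla f$ over the segment from $\hat z$ to $z$, so it has the block structure of Assumption 3.1.

The non-Brownian part of $\nu$ has derivative $O(1)$ before $t_\circ$ and $O(\rho)$ afterwards. Since $t_\circ\le s^2$, (4.1) shows that $\nu$ varies by at most $Cs\sqrt l$ on any interval of length at most $l$, for $l\in[t_\circ,1]$.

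The initial coast and each window have length at most $Ch_r$. So does the entire part of the schedule after stage $r$. By (B.1), on each of these intervals $\nu$ varies by at most

$$Cs\sqrt{h_r}\le C\sqrt\lambda\,\rho.\tag{B.3}$$

Suppose first that the full schedule is used. During the initial coast, Grönwall's inequality gives $\|e\|\le C\sqrt\lambda\rho\le a\lambda\rho$. So stage $r$ starts with $\|e\|_{r,h_r}\le a$.

Call block $j$ *released* once stage $j$ has ended. Let $t^\dagger$ be the first time at which a released block reaches norm $\lambda^2\rho$, or the weighted norm of the current window reaches $2C_1a$. We show that this does not happen by time $t_k$.

**Active blocks.** Up to $t^\dagger$ we have $\|z-\hat z\|\le Ca+C\lambda^2\rho$. For small $a$ the rollout is therefore feasible, and hypothesis (i) of Lemma B.1 holds. Hypothesis (ii) follows from (B.2).

In a $(q,h)$-window, let $w$ consist of the increment of $\nu$ and the contribution of the released blocks. Since $h^i\ge h_q^q\ge\lambda\rho$ for $i\le q$,

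$$\|w^{(i)}\|\le C\sqrt\lambda\,\rho+Ch_r\lambda^2\rho\le c_1a\lambda\rho\le c_1ah^i.$$

The lemma thus applies to every window that starts with weighted norm at most $a$. It keeps that norm below $C_1a$ and reduces it to $2^{-r}a$ by the end. Halving $h$ multiplies the norm by at most $2^r$, and lowering $q$ does not increase it. So the next window also starts with norm at most $a$.

**Released blocks.** Block $j$ is released with norm at most $ah_j^j\le C\lambda\rho$. Afterwards it is moved by three things.

- The forcing $\nu$ contributes at most $C\sqrt\lambda\rho$, by (B.3).
- Released blocks contribute at most $Ch_r\lambda^2\rho$.
- If $j\ge2$, block $j-1$ is still active during stage $j-1$. Summing over the dyadic scales of that stage, it contributes at most
$$\sum_{h\le h_j}\Theta h\cdot\Gamma C_1ah^{j-1}\le Ch_j^j\le C\lambda\rho.$$

No other active block enters its equation, and $e^{(0)}=0$ after stage $1$. The total is at most $C\lambda\rho<\lambda^2\rho$. Neither threshold is reached, as claimed.

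All blocks are released during the final coast, so $\|e\|=O(\rho)=O(\rho_k)$ there. If instead the gain is zero throughout, then $t_k=O(H_k)$. Grönwall's inequality then gives $\|e\|=O(s\sqrt{t_k})=O(\rho_k)$ on all of $[0,t_k]$. ∎

### B.3 Stability at a Constant Scale

**Lemma B.2.** *There are a dyadic $\bar h$ and a constant $c_2>0$ with the following property. Suppose the model is valid on the whole horizon, and let $K_k=\mathsf K_k^{r,\bar h}$. Whenever $\|[A_l',B_l']-\nabla f(\hat z_l)\|\le c_2$ for $k_\circ\le j\le l<k$,*

$$\Big\|\prod_{l=j}^{k-1}\big(I+\tau(A_l'+B_l'K_l)\big)\Big\|\le C\exp(-c(t_k-t_j)),$$

*where later factors stand on the left.*

*Proof.* Consider the sampled linear system with matrices $[A_l,B_l]=\nabla f(\hat z_l)$ and feedback $K_l$ on $[t_l,t_{l+1})$. For a small constant $\bar h$, (B.2) lets us apply Lemma B.1 with $w=0$. The weighted norm at least halves in each window, so the transition matrices decay exponentially.

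The one-step transition matrix is $I+\tau(A_l+B_lK_l)+O(\tau^2)$. The factors in the statement differ from it by $O((c_2+\tau)\tau)$. By variation of constants and the discrete Grönwall inequality, this reduces the decay rate by $O(c_2+\tau)$. For small $c_2$ the rate remains positive. ∎

## C Estimation Proofs

### C.1 Concentration

Both $N$ and $T/\tau$ are at most $\exp(C\iota)$. Gaussian tail bounds and a union bound over rollouts and sampling times therefore give (4.1) for all $N$ rollouts.

Let $\Xi^1,\dots,\Xi^N$ be independent $\mathcal N(0,\varsigma^2I)$ vectors, and let $b^1,\dots,b^N$ be fixed vectors. Let $\Psi$ be an $L$-Lipschitz map bounded by $\bar\Psi$. All dimensions are $O(m)$. We use the bounds $\max_n\|\Xi^n\|\le C\varsigma\sqrt\iota$ and $\|\bar\Xi\|\le C\varsigma\sqrt{\iota/N}$, together with

$$\|\operatorname{Cov}(b,\Xi)\|\le C\max_n\|b^n\|\,\varsigma\sqrt{\iota/N},\qquad\|\operatorname{Cov}(\Xi,\Xi)-\varsigma^2I\|\le C\varsigma^2\sqrt{\iota/N},\tag{C.1}$$

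$$\|\operatorname{Cov}(\Psi(b+\Xi),\Xi)\|\le\varsigma^2L+C\bar\Psi\varsigma\sqrt{\iota/N}.\tag{C.2}$$

The bounds (C.1) are standard (Vershynin, 2018, Chapter 4). For (C.2), integration by parts gives $\mathbb E[\Psi(b+\Xi)\Xi^\top]=\varsigma^2\mathbb E\nabla\Psi(b+\Xi)$, which has norm at most $\varsigma^2L$. Tested against two unit vectors, each summand is sub-Gaussian with parameter $O(\bar\Psi\varsigma)$. Hoeffding's inequality and a net of size $\exp(O(m))$ bound the deviation, and the bound on $\bar\Xi$ handles the centering.

With large enough constants, all uses of these bounds in one call of EstModel hold together with probability at least $1-\exp(-20\iota)$.

### C.2 Proof of Proposition 4.4

**Removing independent noise.** Let $X^\circ,Z^\circ$ be $X,Z$ without measurement noise, and put

$$Y^\circ=\frac1\tau\int_{t_k}^{t_{k+1}}f(x(t),u_k)\,dt.$$

The vector $X$ uses the measurements at indices $j$ and $k-1$. The differences $Y-Y^\circ$ and $Z-Z^\circ$ involve only the measurement noise at $k$ and $k+1$, and the Brownian increment after $t_k$. They are therefore Gaussian and independent of $X$. Likewise $X-X^\circ$ is independent of $(Y^\circ,Z^\circ)$.

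We have $\|X\|\le C\sqrt\iota$ and $\|Y^\circ\|\vee\|Z^\circ\|\le C$. By (C.1) and (B.1), passing to $X^\circ,Y^\circ,Z^\circ$ changes each of $\operatorname{Cov}(Y,X)$, $\operatorname{Cov}(Z,X)$, $\bar Y$ and $\bar Z$ by at most

$$\frac{C\iota}{\tau\sqrt N}\le C\rho^6\le C\sigma_k^2\rho.\tag{C.3}$$

**The instrument.** Put $\Xi=(\sigma(W_{t_k}-W_{t_j}),\omega)$. It has law $\mathcal N(0,\sigma_k^2I)$ and is independent of the rollout up to $t_j$. On $[t_j,t_k)$ the gain is zero, and Proposition 4.3 gives $f(z)=f(\hat z)+O(\rho_k)$. Also $s\sqrt\tau\le2\rho^2\rho_k\le H\rho_k$. Hence

$$Z^\circ=b+\Xi+O(H\rho_k),\qquad X^\circ=b_0+\Xi+O(H\rho_k),$$

where $b$ is determined at time $t_j$ and $b_0$ is the same for all rollouts. Each of $Z^\circ$, $\Xi$ and $b$ has norm $O(\rho_k)$.

Recall that $\rho_k^2=\iota\sigma_k^2$. By (C.1) and (C.3),

$$\operatorname{Cov}(Z,X)=\sigma_k^2\big(I+O(\iota H+\rho)\big).$$

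Its inverse therefore has norm at most $2/\sigma_k^2$.

**The Taylor remainder.** Let $D=\nabla f(\hat z_k)$. On a ball of radius $C\rho_k$ containing all the $Z^\circ$, define $\Psi(z)=f(\hat z_k+z)-f(\hat z_k)-Dz$. Extend $\Psi$ by composing with the projection onto that ball. It is $O(\rho_k)$-Lipschitz and bounded by $O(\rho_k^2)$.

Since $Y^\circ=f(\hat z_k+Z^\circ)+O(s\sqrt\tau)$,

$$Y^\circ-DZ^\circ=f(\hat z_k)+\Psi(b+\Xi)+O(H\rho_k^2+\rho^2\rho_k).\tag{C.4}$$

Condition on the vectors $b$ and apply (C.2). With (C.3) and (B.1),

$$\|\operatorname{Cov}(Y-DZ,X)\|\le C\sigma_k^2\Big(\rho+\frac{\iota\rho}{\sqrt N}+\iota H\rho+\iota\rho^2\Big)\le C\sigma_k^2\rho.$$

Thus $\hat D_k-D=\operatorname{Cov}(Y-DZ,X)\operatorname{Cov}(Z,X)^{-1}$ has norm at most $C\rho$. Finally, by (C.3) and (C.4),

$$\hat f_k-f(\hat z_k)=\big(\bar Y-D\bar Z-f(\hat z_k)\big)-(\hat D_k-D)\bar Z=O(\rho^2).\qquad∎$$

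## D Optimization Proofs

The first $2\Gamma\rho^{-2}+2$ forward passes make at most $CT\rho^{-8}\le CT\sigma^{-16}$ calls to EstModel. By induction and a union bound, with probability at least $1-\delta$ the conclusion of Proposition 4.4 holds in all of these calls that are made. We work on this event.

The scheduled gains are at most $Ch_q^{-q}\le C/\rho$, and $\|K_k\|\le C$. Lemma B.2, applied to the recursion (3.2), gives $\|p_k\|\vee\|g_k\|\le C$.

### D.1 Perturbing a Model

**Lemma D.1.** *Let $x_{k_\circ}'=\xi+O(\rho^2)$ and $u_k'=\hat u_k+v_k+K_k(x_k'-\hat x_k)$, where $\max_k\|v_k\|\le c$. Put $\delta z_k=z_k'-\hat z_k$. Suppose that $x_{k+1}'=x_k'+\tau f(z_k')+O(\tau\rho^2)$ whenever $\|\delta z_k\|\le R/4$. Then*

$$\max_k\|\delta z_k\|\le C(\max_k\|v_k\|+\rho^2),\qquad\|\delta z\|_\tau^2+\|\delta x_{k_T}\|^2\le C(\|v\|_\tau^2+T\rho^4).$$

*Proof.* The reference obeys the same approximate recursion. Subtracting the two,

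$$\delta x_{k+1}=\big(I+\tau(A_k'+B_k'K_k)\big)\delta x_k+\tau B_k'v_k+O(\tau\rho^2),$$

where the averaged Jacobian $[A_k',B_k']$ is within $\Gamma\|\delta z_k\|$ of $\nabla f(\hat z_k)$. If all earlier $\|\delta z_j\|$ are at most $(c_2/\Gamma)\wedge(R/4)$, Lemma B.2 gives

$$\|\delta x_k\|\le C\rho^2+C\tau\sum_{j<k}\exp(-c(t_k-t_j))\|v_j\|.$$

For small $v$ and $\rho$, this closes the induction and gives the first bound. The second follows from the Young and Cauchy–Schwarz inequalities. ∎

### D.2 Proof of Theorem 2

**Descent.** Let $\hat J=V(\hat x_{k_T})+\tau\sum_{k\ge k_\circ}Q(\hat z_k,t_k)$, and let $\hat J'$ be the same quantity for the next model. For small $\eta$, Lemma D.1 applies to that model with $v=-\eta g$. By Taylor expansion and Proposition 4.4,

$$\delta x_{k+1}=\delta x_k+\tau(\hat D_k\delta z_k+d_k),\qquad\|d_k\|\le C(\rho^2+\|\delta z_k\|^2).$$

Combining this with (3.2) gives

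$$p_{k+1}^\top\delta x_{k+1}-p_k^\top\delta x_k=\tau\big(-\eta\|g_k\|^2-\nabla_zQ^\top\delta z_k+p_{k+1}^\top d_k\big).$$

Sum over $k$, using $\delta x_{k_\circ}=0$, and expand the costs to second order. This yields

$$\hat J'-\hat J\le-\eta\|g\|_\tau^2+C\big(\eta^2\|g\|_\tau^2+T\rho^2\big).$$

Choose $\eta$ small and then $C_\star$ large. Each completed update then lowers $\hat J$ by at least $T\rho^2$. Since $0\le\hat J\le2\Gamma T$, the algorithm halts within $2\Gamma\rho^{-2}+2$ passes. Each pass uses at most $NT/\tau\le CT\rho^{-32}$ queries, which proves (a).

**The certificate.** Let $z=(x,u)$ be the nominal trajectory of the returned policy. Its sampled values satisfy Lemma D.1 with $v=0$. Hence $z(t)=\hat z_k+O(\rho^2)$ on $[t_k,t_{k+1})$, and the trajectory is feasible.

Interpolate the $p_k$ linearly, keeping the curve constant on $[0,t_\circ]$. Shift it by a constant vector of norm $O(\rho^2)$ to obtain a curve $p$ with $p(T)=\nabla V(x(T))$. Along the true trajectory, define the residual

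$$\mathcal R=\big(\dot p+Q_x+\partial_xf^\top p,\ \ Q_u+\partial_uf^\top p\big).$$

By (3.2), $\mathcal R=(-K_k^\top g_k,\ g_k)+O(\rho)$ on $[t_k,t_{k+1})$ for $k\ge k_\circ$. It is $O(1)$ on $[0,t_\circ]$, an interval of length at most $\rho^2$. The stopping rule therefore gives $\int_0^T\|\mathcal R\|^2dt\le CT\rho^2$.

Take any perturbation $v$, with linearized response $\delta x$, and put $\delta z=(\delta x,v)$. Use the convexity in Assumption 4.2 and the identity $\nabla V^\top\delta x(T)=\int_0^T\frac{d}{dt}(p^\top\delta x)\,dt$. They give

$$J^{\rm jac}(u+v;u)-J(u)\ge\int_0^T\Big(\mathcal R^\top\delta z+\frac{\|\delta z\|^2}{2\Gamma}\Big)dt\ge-\frac\Gamma2\int_0^T\|\mathcal R\|^2dt\ge-CT\rho^2.$$

So $u$ is a $CT\rho^2$-JSP, which proves (b). ∎

### D.3 Proof of Corollary 4.2

Run one forward pass with zero input. By Proposition 4.4 and Grönwall's inequality, $\hat x_k=x(t_k)+O(\rho^2)$ at each step, so Condition 4.1 holds automatically. Use $\hat D_k$ on $[t_k,t_{k+1})$, and zero before $t_\circ$. The $L_2$ error is $O(\rho+\sqrt{t_\circ})=O(\rho)$.

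For the lower bound, $f_0$ and $f_1$ share the zero-input trajectory $te_\theta$, whose norm is at most $3\le0.4R$. Their Jacobians along it are at $L_2$ distance $\kappa\gamma\|\chi\|_2$, and $\chi\ne0$ by (A.1). This distance exceeds $2\epsilon$ when $C_0$ is large. An estimate with error $\epsilon$ therefore identifies the system, and Proposition 4.2 applies. ∎
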